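# Game-Based Feature Robustness of Neural Networks Is Uncomputable with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature robustness game of Wu, Wicker, Ruan, Huang and Kwiatkowska measures whether adversarial examples can be controlled: one player repeatedly selects a feature, and the other perturbs it by a magnitude $\tau$. In this paper, we determine what guarantees a solver of this game can give. We construct a fixed feed-forward ReLU network, with eleven inputs and three features, for which it is undecidable whether the game at a given input has a tiny value for all small $\tau$ or exceeds the distance budget for all small $\tau$. No algorithm can therefore approximate the limiting radius, choose an adequate $\tau$, or produce lower bounds that always converge. Three features are necessary, since with two the limiting $L_\infty$ radius is computable. For any number of features we prove two-sided bounds under Lipschitz continuity alone. The upper bound always converges, and the lower bound converges for all but countably many classification thresholds. Finally, at a fixed magnitude the game is EXPTIME-complete, and exhaustive search is unconditionally almost optimal among deterministic algorithms: a grid of $N^n$ points cannot be decided in time $N^{(1-\varepsilon)n}$ times a polynomial.

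## 1. Introduction

Neural networks can be made to misclassify by small perturbations of their input [2], and verification aims to establish how large a perturbation must be. For ReLU networks the basic question, whether a box contains an adversarial example, is NP-complete [3, 4]. It is hard, but it can always be answered.

Wu et al. [1] proposed a finer measure, *feature robustness*, which asks whether adversarial examples can be prevented by controlling which features are perturbed. They evaluate it through a turn-based game on a grid of spacing $\tau$, using anytime upper and lower bounds. Their error bound [1, Corollary 1] assumes that every grid point has a confidence margin large enough to exclude a change of class in its cell. This leaves the central questions open. How small must $\tau$ be for a general Lipschitz network? Can the bounds be made to meet? Can a solver avoid exploring the whole grid?

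In this paper, we answer these questions. Our main result is that the radius defined by the game as $\tau\to0$ is **uncomputable**, even approximately, for one fixed ReLU network with three features (Theorem 1). To our knowledge, this is the first undecidability result for a pointwise robustness measure of a feed-forward ReLU network. The network is never iterated and does not influence the moves. It only says which inputs are adversarial, and the shape of that set forces the players to carry out a computation.

We then show that this result is sharp in two ways. A guarantee that also allows a small error in the confidence margin holds for every Lipschitz network (Theorem 2). With two features and the $L_\infty$ distance, the limiting radius is computable (Theorem 3). Finally, we prove that the exponential running time in [1, Theorem 5] is unavoidable, with an asymptotically optimal exponent and with no complexity assumption (Theorem 4). This holds even for solvers that see all the weights and know a Lipschitz constant.

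Section 2 recalls the game and Section 3 defines the radius that we study. Section 4 proves uncomputability, Section 5 gives the guarantees, and Section 6 treats a fixed magnitude. Related work is discussed in Section 7, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Networks and Distances

A *ReLU network* is a composition of rational affine maps and the coordinatewise map $\max(0,\cdot)$. Such networks are closed under sums, maxima, minima and absolute values. We describe a classifier by its *margin* $f:\mathbb R^n\to\mathbb R$, the score of the target class minus the largest other score. An input $\xi$ is *adversarial* if $f(\xi)>0$. Every $f$ is the margin of the binary classifier with scores $0$ and $f$.

We fix an original input $\alpha$ and an $L_k$ distance, $1\le k\le\infty$, and write $B_r$ for the closed ball of radius $r$ about $\alpha$. We work in $\mathbb R^n$. In our hard instances all plays stay in $[0,1]^n$, so the clipping used in [1] never occurs.

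### 2.2 The Feature Robustness Game

The input dimensions are partitioned into non-empty *features*. For a magnitude $\tau>0$, the *grid* is $\alpha+\tau\mathbb Z^n$. An *atomic manipulation* changes one dimension by $\pm\tau$. If this dimension belongs to the feature $\lambda$, the result is a *$\lambda$-neighbour*.

**Definition 1** ([1, Section 4.1]). The game with budget $d$ starts at $\alpha$. In each round Player I selects a feature $\lambda$, and Player II moves to a $\lambda$-neighbour. The play ends at the first state that is adversarial or lies outside $B_d$, and its reward is the distance of that state from $\alpha$. Player I maximises the reward and Player II minimises it. The value is denoted by $\mathrm{val}_\tau(d)$.

Manipulations can be undone, so a play may be infinite. Such a play finds no adversarial example, and we give it reward $\infty$. Any reward above $d$ would serve equally well.

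**Definition 2.** For $A,K\subseteq\mathbb R^n$, let $W_\tau(A,K)$ be the least set $W$ of grid points of $K$ such that

- $W$ contains the grid points of $A\cap K$, and
- $W$ contains every grid point of $K$ that has a $\lambda$-neighbour in $W$ for every feature $\lambda$.

As in any finitely branching reachability game, these are the states from which Player II can force a visit to $A$ without leaving $K$. The set is monotone in $A$ and in $K$.

## 3. Problem Statement

**Definition 3.** For a threshold $\theta\in\mathbb R$, the *controllable radius* and its *limit* are
$$
\rho_\tau(\theta)=\min\{r:\alpha\in W_\tau(\{f>\theta\},B_r)\},
\qquad
\rho^*=\inf_{\theta>0}\ \limsup_{\tau\to0}\rho_\tau(\theta),
$$
where $\min\emptyset=\infty$.

The radius $\rho_\tau(\theta)$ is non-decreasing in $\theta$. Directly from the definitions,
$$
\mathrm{val}_\tau(d)\le d\iff\rho_\tau(0)\le d,\quad\text{and in that case}\quad \mathrm{val}_\tau(d)\le\rho_\tau(0).\tag{1}
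$$

Intuitively, $\rho^*$ is the budget with which Player II obtains a positive margin on all fine grids, whatever features she is offered. With a single feature it is the maximum safe radius.

**Remark.** Feature robustness is formalised twice in [1]: by the game above, which the algorithms there solve, and by a recursion in which Player II may change the selected feature arbitrarily in one step [1, Definitions 11 and 12]. In the recursion she can jump straight to an adversarial example. Its value is therefore at most $r$ whenever each feature, perturbed alone, yields an adversarial example within distance $r$. The last assertion of Theorem 1 shows that the two formalisations differ, contrary to [1, Theorem 4]. All our results concern the game.

## 4. Uncomputability with Three Features

### 4.1 Simulating a Relay System

We first make two features take turns under the supervision of a third. We use rescaled coordinates and a parameter $\theta$, and assume that either $\tau\le\frac12$ and $0\le\theta<\frac14$, or $\tau=1$ and $\theta=0$.

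An input is a tuple $(x,p,y,q,z)$, with $x\in\mathbb R^a$, $y\in\mathbb R^b$ and $p,q,z\in\mathbb R$. The features are $X=(x,p)$, $Y=(y,q)$ and $Z=(z)$. The original input is $\alpha=(x_0,0,y_0,-1,0)$.

**Definition 4.** A *relay system* consists of sets $H_0,H_1,H_2\subseteq C\subseteq\mathbb R^a\times\mathbb R^b$ and $F\subseteq\mathbb R^b$, with $(x_0,y_0)\in C$ and $y_0\notin F$. Write $x\sim_y x'$ if atomic manipulations lead from $x$ to $x'$ while the pair formed with $y$ stays in $C$.

The *good* pairs form the least set of grid pairs in $C$ such that $(x,y)$ is good whenever $y\in F$, or for both $i=1$ and $i=2$ there are $x_i,y_i$ with
$$
x\sim_y x_i,\qquad (x_i,y)\in H_i,\qquad (x_i,y_i)\in H_0,\qquad (x_i,y_i)\text{ good}.\tag{2}
$$
A pair is *good within a box $D$* if it has a derivation whose pairs and sequences of manipulations all stay in $D$.

The dimensions $p$ and $q$ determine whose turn it is. For odd $j$, let *cell $j$* be the interval $[j-\frac12-\theta,\ j+\frac12+\theta]$. For even $j$, let it be the open gap between cells $j-1$ and $j+1$. Write $P,Q$ for the cells containing $p,q$. By our assumption on $\tau$, a manipulation never jumps over a cell.

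The *track* is the set
$$
\{(P,-1):P\le3\}\ \cup\ \{(P,Q):P\in\{1,3\},\ Q\le1\},
$$
together with its mirror image under $(P,Q)\mapsto(-P,-Q)$. Its eight *checkpoints* are labelled as in Figure 1.

| $Q\backslash P$ | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|---|---|
| **2** | | ↓ | | ↓ | | | | | |
| **1** | | $H_2$ | ← | $H_1$ | ← | $H_0$ | ← | $H_0$ | ← |
| **0** | | ↓ | | ↓ | | ↑ | | ↑ | |
| **−1** | → | $H_0$ | → | $H_0$ | → | $H_1$ | → | $H_2$ | |
| **−2** | | | | | | ↑ | | ↑ | |

*Figure 1: The track and its checkpoints. Blank cells are off the track. The play starts in $(P,Q)=(0,-1)$.*

A state is *legal* if $(x,y)\in C$ whenever $|Q|=1$, and $(x,y)\in H_i$ whenever $(P,Q)$ is a checkpoint labelled $H_i$. Let $A$ be the set of states that satisfy at least one of the following:

- (A1) $(P,Q)$ is off the track;
- (A2) $P=0$ and $y\in F$;
- (A3) $z>\frac12+\theta$ and the state is legal.

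Intuitively, selecting a feature out of turn lets Player II leave the track. Selecting $Z$ is a challenge, which Player I survives exactly when Player II has broken a rule.

**Lemma 1.**

(i) *If $(x_0,y_0)$ is good within $D$, then Player II can force a visit to $A$ while $(x,y)$ stays in $D$ and each of $p,q,z$ stays within $4.5$ of its initial value.*

(ii) *If $(x_0,y_0)$ is not good, then Player I can avoid $A$ for ever.*

**Proof:** Both arguments refer to $p$ and $q$ only through their cells, so they apply equally to the mirror image.

(i) Player II answers $Z$ by increasing $z$. She keeps every state legal until $A$ is reached, so by (A3) Player I can select $Z$ only finitely often.

We show that she wins from the cell $(0,-1)$ with a pair $(x,y)$ that is good within $D$, by induction on its derivation. If $y\in F$, then (A2) holds. Otherwise take $x_i,y_i$ from (2). By default she answers $Y$ by increasing $q$. She answers $X$ by increasing $p$ when $Q\le0$, and by decreasing $p$ when $Q=1$. There are three exceptions.

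- In $(0,-1)$ she uses her first $X$-moves to take $x$ to $x_1$, keeping the pair in $C$.
- In $(2,-1)$ she likewise takes $x_1$ to $x_2$. This is possible because $x_1\sim_y x\sim_y x_2$.
- In $(2i-1,0)$, for $i=1,2$, she uses her first $Y$-moves to take $y$ to $y_i$ inside $D$.

Each cell is left after finitely many rounds. Unless the play reaches $A$, it follows the arrows through $(2i-1,-1)$, $(2i-1,0)$ and $(2i-1,1)$ to $(0,1)$, for some $i\in\{1,2\}$. All states on the way are legal by (2). In $(0,1)$ the pair is $(x_i,y_i)$, and the induction hypothesis applies to the mirror image. Throughout, $|P|\le4$, $|Q|\le2$ and $0\le z\le1.5$, which gives the stated bounds.

(ii) If the state ever becomes illegal, Player I selects $Z$ from then on. The other dimensions no longer change, so (A3) never holds. Until that moment $z=0$. It thus suffices to avoid (A1) and (A2) up to and including the first illegal state.

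Suppose that $Q=-1$, $P<1$, and $(x,y)\in C$ is not good, as is the case initially. Then $y\notin F$, and for some $i\in\{1,2\}$ condition (2) has no solution. Player I selects $X$ until $P=2i-1$. Meanwhile $Q=-1$, $P\le3$ and $y$ is unchanged, so neither (A1) nor (A2) holds. If the play remains legal and reaches $P=2i-1$, its current $x'$ satisfies $x\sim_y x'$ and $(x',y)\in H_i$.

Player I now selects $Y$ until $Q=1$. Meanwhile $P\in\{1,3\}$ and $Q\le1$, so again neither condition holds. If the play reaches $Q=1$ legally, its pair $(x',y')$ lies in $H_0$. By the choice of $i$, this pair is not good. We are in the mirror image of the initial situation, and Player I repeats the strategy. ∎

### 4.2 Simulating a Counter Machine

There is a deterministic two-counter machine for which it is undecidable, given $i$, whether it halts when started with counters $(i,0)$ [8]. Number its states $0,\dots,J$, where $1$ is the initial state and $0$ is the halting state, in which the machine idles. Encode state $j$ with counters $(s,s')$ by $c=(j,2^{-s},2^{-s'})\in\mathbb R^3$.

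**Lemma 2.** *There is a ReLU network $\Phi:\mathbb R^3\to\mathbb R^3$ that maps the code of each configuration to the code of its successor.*

**Proof:** Every code lies in a box $I_\sigma=\{j\}\times I\times I'$, where $I$ and $I'$ are each $\{1\}$ or $[0,\frac12]$. The box determines the state and the zero tests. On it, the successor is therefore given by a rational affine map $\Phi_\sigma$. Distinct boxes are at $L_\infty$ distance at least $\frac12$. Take the coordinatewise maximum over $\sigma$ of $\Phi_\sigma(c)-M\,\mathrm{dist}_\infty(c,I_\sigma)$, with $M$ sufficiently large. ∎

The grid cannot represent all codes exactly. We therefore let Player II attach to each approximate code a bound on its error. Combining this idea with Lemmas 1 and 2 gives the main theorem.

**Theorem 1.** *For every rational $r\in(0,\frac14)$ there are a ReLU network $f$ with eleven inputs in three features, a number $\tau_0>0$, and a computable sequence of rational inputs $\alpha_i\in[0.4,0.6]^{11}$ with $f(\alpha_i)<0$, such that each $\alpha_i$ satisfies one of the following for every $L_k$ distance:*

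(a) *$\rho^*\le r$, and $\mathrm{val}_\tau(\frac14)\le r$ for all sufficiently small $\tau$;*

(b) *$\rho^*=\infty$, and $\mathrm{val}_\tau(\frac14)>\frac14$ for all $\tau\le\tau_0$.*

*It is undecidable, given $i$, which case holds. In both cases, for all $\tau\le\tau_0$, each feature perturbed alone yields an adversarial grid point within distance $r$ of $\alpha_i$.*

**Proof:** Let $K\ge1$ be a rational $L_\infty$ Lipschitz constant of $\Phi$. For $u=(c,e)$ and $u'=(c',e')$ in $\mathbb R^3\times\mathbb R$, let $j(c)$ be the first entry of $c$ and put
$$
h(u,u')=e'-Ke-\|c'-\Phi(c)\|_\infty,\qquad \varphi(u)=\tfrac12-j(c)-e.
$$
Take $a=b=4$, $h_0(x,y)=h(x,y)$, and $h_1(x,y)=h_2(x,y)=h(y,x)$. Define $f=\max(f_1,f_2,f_3)$, where
$$
\begin{aligned}
f_1&=\min_{\epsilon=\pm1}\min\big\{\max(|\epsilon q+1|,\epsilon p-3),\ \max(|\epsilon p-1|,\epsilon q-1),\ \max(|\epsilon p-3|,\epsilon q-1)\big\}-\tfrac12,\\
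f_2&=\min\big\{\tfrac12-|p|,\ \varphi(y)\big\},\\
f_3&=\min\Big\{z-\tfrac12,\ \min_{(P',Q')}\max\big(|p-P'|-\tfrac12,\ |q-Q'|-\tfrac12,\ h_l(x,y)\big)\Big\}.
\end{aligned}
$$
The last minimum ranges over the checkpoints, and $H_l$ is the label of $(P',Q')$.

For $0\le\theta<\frac14$, consider the relay system
$$
C=\mathbb R^8,\qquad H_l=\{h_l>\theta\},\qquad F=\{\varphi>\theta\}.
$$
The inequalities $f_1>\theta$, $f_2>\theta$ and $f_3>\theta$ express (A1), (A2) and (A3), respectively. Hence $A=\{f>\theta\}$.

Let $c_0=(1,2^{-i},1)$ and $x_0=y_0=u_0=(c_0,0)$. The network does not depend on $i$, and $f(\alpha)\le-\frac12$. By Definition 4, $(x_0,y_0)$ is good exactly when there are grid points $u_s=(c_s,e_s)$, $1\le s\le 2t$, with
$$
h(u_s,u_{s+1})>\theta\quad(0\le s<2t),\qquad \varphi(u_{2t})>\theta.\tag{3}
$$

*The machine does not halt.* Suppose that (3) holds with $\theta=0$. Then $\|c_s-\Phi^s(c_0)\|_\infty\le e_s$ by induction, because
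$$
\|c_{s+1}-\Phi^{s+1}(c_0)\|_\infty\le\|c_{s+1}-\Phi(c_s)\|_\infty+Ke_s<e_{s+1}.
$$
The true state after $2t$ steps is thus at most $j(c_{2t})+e_{2t}<\frac12$. It is the halting state, a contradiction. By Lemma 1(ii), $\rho_\tau(0)=\infty$ for every $\tau\le\frac12$. Hence $\rho^*=\infty$.

*The machine halts within $2t$ steps.* Let $c_s$ be $\Phi^s(c_0)$ rounded to the grid, so that $\|c_{s+1}-\Phi(c_s)\|_\infty\le K\tau$. Let $e_{s+1}$ be the least multiple of $\tau$ that exceeds $Ke_s+K\tau+\theta$. For fixed $t$, all $e_s$ with $s\le2t$ are $O(\tau+\theta)$.

Therefore (3) holds for all sufficiently small $\tau>0$ and $\theta\ge0$, with every $u_s$ within $L_\infty$ distance $J+1$ of $u_0$. Lemma 1(i) gives $\rho_\tau(\theta)\le11(J+5)$ for these $\tau,\theta$ and every $k$.

In both cases, $A$ is reached from $\alpha$ by moving $p$ to cell $4$, by moving $q$ to cell $0$, or by raising $z$ above $\frac12$. Each of these changes has size at most $5$.

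Finally, shrink the input space by the factor $\kappa=r/(11(J+5))$, move the origin to $(\frac12,\dots,\frac12)$, and take $\tau_0=\kappa/2$. The assertions about the value follow from (1). ∎

The theorem extends to any larger number of features. Before rescaling, add a feature with one dimension $z'$, initially $0$, and replace $f$ by $\max(f,z'-\frac12)$. Player II answers this feature by raising $z'$, and Player I never selects it.

**Corollary 1.** *For the network of Theorem 1 and the budget $d=\frac14$, no algorithm does any of the following on all inputs:*

(i) *approximate $\min(\rho^*,d)$ with error less than $(d-r)/2$, or within a factor less than $\sqrt{d/r}$;*

(ii) *return a magnitude $\tau$ such that $\mathrm{val}_\tau(d)\le d$ if and only if $\rho^*\le d$;*

(iii) *produce a sequence of lower bounds converging to $\min(\rho^*,d)$.*

**Proof:** Each would distinguish (a) from (b). For (ii), solve the finite game at the returned magnitude. For (iii), run the counter machine in parallel until it halts or a bound exceeds $r$. ∎

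## 5. Approximate Verification with Provable Guarantees

### 5.1 Error Bounds

Theorem 1 rules out any computable error bound on the radius alone. We now show that a small additional error in the margin suffices. The reason is that subdividing the grid gives neither player an advantage.

Let $\pi$ round each dimension to the nearest value on the $\tau$-grid, with ties rounded upwards. Then $\|\xi-\pi(\xi)\|_k\le\delta$, where $\delta=\frac12n^{1/k}\tau$.

**Lemma 3.** *Let $0<\tau'\le\tau$, and let $A,K$ be subsets of the $\tau$-grid. A point $\xi$ of the $\tau'$-grid lies in $W_{\tau'}(\pi^{-1}A,\pi^{-1}K)$ if and only if $\pi(\xi)\in W_\tau(A,K)$.*

**Proof:** A fine manipulation either preserves $\pi(\xi)$ or applies to it the corresponding coarse manipulation. Put $W=W_\tau(A,K)$.

If $\pi(\xi)\in K\setminus W$, then for some feature $\lambda$ no $\lambda$-neighbour of $\pi(\xi)$ lies in $W$. Hence no fine $\lambda$-neighbour of $\xi$ lies in $\pi^{-1}W$. So $\pi^{-1}W$ satisfies both conditions of Definition 2, which proves "only if".

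For the converse, use induction on the stage at which $v=\pi(\xi)$ enters $W$. If $v\notin A$, every feature has a dimension and a sign that lead from $v$ to a point of an earlier stage. Player II answers each feature with that dimension and sign while she remains in $\pi^{-1}(v)$. These dimensions are distinct and each changes monotonically. After finitely many rounds she therefore enters the preimage of a point of an earlier stage. ∎

**Theorem 2.** *Let $f$ have Lipschitz constant $\hbar>0$ with respect to $L_k$. For all $0<\tau'\le\tau$ and all $\theta$,*
$$
\rho_\tau(\theta-\hbar\delta)-\delta\ \le\ \rho_{\tau'}(\theta)\ \le\ \rho_\tau(\theta+\hbar\delta)+\delta.
$$

**Proof:** We have
$$
\pi^{-1}\{f>\theta+\hbar\delta\}\subseteq\{f>\theta\}\subseteq\pi^{-1}\{f>\theta-\hbar\delta\}.
$$
Also $\pi^{-1}B_r\subseteq B_{r+\delta}$ and $B_r\subseteq\pi^{-1}B_{r+\delta}$. Apply Lemma 3 and the monotonicity of $W$. ∎

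### 5.2 Anytime Convergence

Define
$$
\mathsf l_\tau=\rho_\tau(-\hbar\delta)-\delta,\qquad \mathsf u_\tau=\rho_\tau(2\hbar\delta)+\delta.
$$
Up to any given budget, both are obtained from finite games using only the values of $f$ on the grid.

**Corollary 2.** *The interval $[\mathsf l_\tau,\mathsf u_\tau]$ contains $\rho^*$ and every $\rho_{\tau'}(0)$ with $\tau'\le\tau$. As $\tau\to0$, we have $\mathsf u_\tau\to\rho^*$. For all but countably many $\beta\in\mathbb R$, the classifier $f-\beta$ also satisfies $\mathsf l_\tau\to\rho^*$.*

**Proof:** The function $R(\theta)=\limsup_{\tau\to0}\rho_\tau(\theta)$ is non-decreasing, and $\rho^*=R(0+)$. Theorem 2 gives $\mathsf l_\tau\le\rho_{\tau'}(0)\le\mathsf u_\tau$ and
$$
\mathsf l_\tau\le R(0)\le\rho^*\le R(\hbar\delta)\le\mathsf u_\tau.
$$
For $\theta>0$ and small $\tau$, we have $\mathsf u_\tau\le\rho_\tau(\theta)+\delta$. Hence $\limsup\mathsf u_\tau\le R(0+)$.

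For $\theta<0$ and small $\tau$, Theorem 2 gives $R(\theta)\le\rho_\tau(\theta+\hbar\delta)+\delta\le\mathsf l_\tau+2\delta$. Hence $\liminf\mathsf l_\tau\ge R(0-)$, and the lower bounds converge to $\rho^*$ if $R$ is continuous at $0$. Replacing $f$ by $f-\beta$ translates $R$, and a monotone function has only countably many discontinuities. ∎

By Corollary 1(iii), no other algorithm can eliminate the exceptional cases.

### 5.3 The Case of Two Features

Suppose that there are two features and that the distance is $L_\infty$. Write inputs as $(x,y)$, with projections $\pi_1,\pi_2$. Every ball is a product of its two projections.

**Lemma 4.** *Let $(x_0,y_0),\dots,(x_m,y_m)$ be points of $W=W_\tau(A,B_r)$, each a neighbour of the previous one. Then $(x_i,y_j)\in W$ for all $i,j$.*

**Proof:** Use induction on $|i-j|$, assuming $i<j$ by symmetry. Both $(x_{i+1},y_j)$ and $(x_i,y_{j-1})$ lie in $W$. Either one of them equals $(x_i,y_j)$, or they are neighbours of it in the two different features. Since $(x_i,y_j)\in B_r$, it lies in $W$. ∎

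**Theorem 3.** *For a ReLU network with two features, the $L_\infty$ distance, and rational $\alpha$ and $r>0$, it is decidable whether $\rho^*<r$. Hence $\min(\rho^*,d)$ is computable to any precision.*

**Proof:** By distributivity and induction over the layers, we can compute a representation $f=\max_i\min_j\ell_{ij}$ with rational affine $\ell_{ij}$. Let $B^\circ$ be the open ball of radius $r$. Then $\{f>0\}\cap B^\circ$ is the union of the open polyhedra
$$
O_i=\{\xi\in B^\circ:\ell_{ij}(\xi)>0\text{ for all }j\}.
$$

Start with the list of non-empty products $\pi_1O_i\times\pi_2O_i$. While two products $U\times V$ and $U'\times V'$ intersect, replace them by $(U\cup U')\times(V\cup V')$. All products are open and connected, and each test reduces to linear programming. The process ends with pairwise disjoint products. We claim that $\rho^*<r$ if and only if one of them contains $\alpha$.

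Call an open set $O\subseteq B^\circ$ *captured* if each of its points has a neighbourhood with the following property: for some $\theta>0$ and $r'<r$, and for all small $\tau$, its grid points lie in $W_\tau(\{f>\theta\},B_{r'})$. Every compact subset of a captured set then has the same property. The sets $O_i$ are captured, and so are unions of captured sets.

If $O$ is captured and connected, then $\pi_1O\times\pi_2O$ is captured. Indeed, given $(x,y)$ in this product, join some $(x,y')\in O$ to some $(x',y)\in O$ by a polygonal path. Choose a compact neighbourhood of the path inside $O$. For small $\tau$ and every grid point $(\tilde x,\tilde y)$ near $(x,y)$, this neighbourhood contains a grid path from a point $(\tilde x,\cdot)$ to a point $(\cdot,\tilde y)$. Lemma 4 applies to that path.

By induction, every product in the process is captured. If one contains $\alpha$, then $\rho^*<r$.

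Conversely, suppose that none contains $\alpha$, and fix $\theta>0$ and $r'<r$. The compact set $\{f\ge\theta\}\cap B_{r'}$ is covered by the final products. These are open and disjoint, so they divide it into compact parts $S_i$. The sets $Z_i=\pi_1S_i\times\pi_2S_i$ are compact and disjoint, and do not contain $\alpha$.

Let $\tau$ be smaller than their mutual distances. If a point has a neighbour in $Z_i$ through the first feature and one in $Z_j$ through the second, then $i=j$. Its $y$ then lies in $\pi_2S_i$ and its $x$ in $\pi_1S_i$, so it belongs to $Z_i$. Thus $W_\tau(\{f>\theta\},B_{r'})\subseteq\bigcup_iZ_i$. It follows that $\rho_\tau(\theta)>r'$ for all small $\tau$, and hence $\rho^*\ge r$. ∎

## 6. Complexity at a Fixed Magnitude

We now consider the problem of deciding whether $\mathrm{val}_\tau(d)\le d$ for a ReLU network and the $L_\infty$ distance. Let $\ell$ be the bit length of the instance and put $N=2\lfloor d/\tau\rfloor+1$, so that $B_d$ contains $N^n$ grid points. Algorithms are deterministic random access machines with the usual arithmetic, bitwise and memory instructions. An algorithm with time bound $t$ has words of $O(\log(t+\ell))$ bits.

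Fix an odd $N\ge9$, an integer $m\ge1$, and a program $\Pi$ without input. Put $S=N^m$ and $w=\lceil\log_2S\rceil^2$. We call a quantity *small* if it is bounded by a fixed polynomial in $|\Pi|+\log S$.

### 6.1 From Programs to Horn Clauses

The next lemma adapts the simulation of random access by cyclic circuits of Heath et al. [17, 18]. We give a full proof because we also need the wiring to be local.

**Lemma 5.** *There are an absolute constant $c$ and, uniformly in $\Pi,N,m$, a set of Horn clauses with the following properties.*

1. *Atoms are pairs $(s,u)$, where $u\in\{0,\dots,N-1\}^m$ and the label $s$ ranges over $N^2$ times a small number of values.*
2. *Each clause has at most two premises. The vector $u$ of a premise differs from that of the conclusion in at most two entries.*
3. *The clauses with a given conclusion have distinct numbers in $\{1,\dots,N\}$. A clause can be computed from its conclusion and number in small time.*
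4. *If $\Pi$ halts within $S/(cw)$ steps using words of at most $w$ bits, then a designated atom is derivable if and only if $\Pi$ accepts.*

**Proof:** *Reading each record once.* Put $E=\lfloor S/2\rfloor$. We simulate $\Pi$ by a sequence of small records $c_0,\dots,c_E$. Record $c_t$ contains $t$, the processor state, a pointer to a root, a stack of at most $w$ pointers, and space for one tree node. A pointer is the number of a record.

The memory is a binary tree of depth $w$, in which null pointers stand for all-zero subtrees. An access reads the path from the root to the required leaf and stacks the pointers to its siblings. It then writes a new copy of the path, bottom-up, into the following records. The old path becomes unreachable, so no record is read twice. An instruction costs $O(w)$ records, and the simulation idles after halting or overflow. For a suitable $c$, the record $c_E$ contains the answer required in property 4.

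Step $t<E$ issues a *request* with an address $a_t$ determined by $c_t$. A genuine request has $a_t\le t$ and receives the response $c_{a_t}$. A step that needs no read uses $a_t=S-1-t\ge E$ and receives zero. The addresses are distinct, and $c_{t+1}$ is computed from $c_t$ and the response in small time.

*Routing the requests.* Write numbers below $S$ with $m$ digits in base $N$. For $0\le j\le m$, let $r_j(t)$ count the earlier requests whose addresses share the $j$ leading digits of $a_t$. Since the addresses are distinct, $r_j(t)<N^{m-j}$. Let $\iota_j(t)$ consist of those $j$ digits followed by the $m-j$ digits of $r_j(t)$. Then $\iota_0(t)=t$ and $\iota_m(t)=a_t$.

Request $t$ visits the *main stations* $(j,\iota_j(t))$ in order. Between levels $j$ and $j+1$ it visits the *side stations* $(j,b,i,\iota)$ for $i=0,\dots,m-j-1$. Here $b$ is the $(j+1)$-th leading digit of $a_t$, and $\iota$ is $\iota_j(t)$ with its last $i$ digits replaced by those of $r_{j+1}(t)$. We call the last component of a station its *index*. Consecutive indices differ in at most one digit.

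No two requests share a station. For main stations this is immediate. If $t<t'$ shared a side station $(j,b,i,\iota)$, their addresses would have $j+1$ common leading digits, and
$$
1\le r_{j+1}(t')-r_{j+1}(t)\le r_j(t')-r_j(t)<N^i.
$$
But the first difference would be divisible by $N^i$, a contradiction.

*Local rules.* We use the following variables and intended values.

- $\mathrm{Rec}[t]$ is $c_t$.
- For a station $v$ visited by request $t$, $\mathrm{Msg}[v]$ is $a_t$, together with $r_{j+1}(t)$ at a side station of level $j$. It determines the next station.
- $\mathrm{Ans}[v]$ is the response to that request. For every $s$, $\mathrm{Ans}[(m,s)]$ is the response to address $s$.
- $\mathrm{Cnt}[j,b,\iota_j(t)]$ counts the requests $t'\le t$ whose addresses begin with the $j$ leading digits of $a_t$ followed by $b$.

The index of a variable is that of its station, or its last argument. A rule assigns a value to its conclusion once its premises have values. The rules are as follows.

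- $\mathrm{Rec}[0]$ is given. For $t<E$, $\mathrm{Msg}[(0,t)]$ is computed from $\mathrm{Rec}[t]$, and $\mathrm{Rec}[t+1]$ from $\mathrm{Rec}[t]$ and $\mathrm{Ans}[(0,t)]$.
- $\mathrm{Cnt}[j,b,\iota]$ is computed from $\mathrm{Msg}[(j,\iota)]$ and, unless the last $m-j$ digits of $\iota$ vanish, from $\mathrm{Cnt}[j,b,\iota-1]$.
- If $\mathrm{Msg}[v]$ points to $v'$, then $\mathrm{Msg}[v']$ is computed from it. When $v=(j,\iota)$ and $v'=(j,b,0,\iota)$, this rule also uses $r_{j+1}=\mathrm{Cnt}[j,b,\iota]-1$.
- If $\mathrm{Msg}[v]$ points to $v'$, then $\mathrm{Ans}[v]$ is copied from $\mathrm{Ans}[v']$.
- $\mathrm{Ans}[(m,s)]$ is copied from $\mathrm{Rec}[s]$ if $s<E$, and is zero otherwise.

Each variable is the conclusion of at most $N$ rules. The index of a premise differs from that of the conclusion in at most one digit, or by subtracting $1$.

Since the routes are disjoint, induction on derivations shows that only intended values are assigned. Conversely, all records receive values, by induction on $t$. Indeed, if $r_j(t)>0$, then $\iota_j(t)-1$ is the index of an earlier request at level $j$, whose counters are already available. So request $t$ reaches $(m,a_t)$. Its response is available there and is copied back along the route.

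*Clauses.* Implement each rule by a small circuit of NAND gates and constants. Its outputs are the new value and an *enable* bit, which expresses the condition of the rule and is wired to depend on every input. Introduce atoms "this bit of this variable is $\beta$" and "this gate of this rule is $\beta$". A gate takes the index of the conclusion of its rule.

Constants give facts, and input gates copy atoms of the premises. Each row of a NAND table gives a clause with two premises. A bit of a variable follows from the corresponding output gate together with the enable bit $1$. By induction, the derivable atoms of a variable describe exactly its assigned value. The designated atom says that $\mathrm{Rec}[E]$ is accepting. A label records everything except the index, and only the digit $b$ and the rule number contribute factors $N$.

Finally, encode an index with digits $d_0,\dots,d_{m-1}$, least significant first, by
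$$
u=(d_0-d_1,\ \dots,\ d_{m-2}-d_{m-1},\ d_{m-1})\bmod N.
$$
This is a bijection. Changing one digit changes at most two entries. Adding $1$ increases an initial segment of the digits by $1$ modulo $N$, and so changes one entry. ∎

### 6.2 From Horn Clauses to Networks

**Lemma 6.** *From $\Pi,N,m$ one can compute, in small time, an instance with three features, a $1$-Lipschitz ReLU network and the given $N$, such that $\mathrm{val}_\tau(d)\le d$ exactly when the designated atom is derivable. Its dimension $n$ is such that $N^n$ is at most $N^{m+20}$ times a small number.*

**Proof:** Work first with $\tau=1$ and $d=(N-1)/2\ge4$, and represent digits by the integers in $[-d,d]$. Add a new atom whose only clause has the designated atom as its premise and the same vector $u$. The vector $x$ holds an atom $(s,u)$, with $s$ written in base $N$. The vector $y$ holds a *card*, also written in base $N$.

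The card of a fact contains only its clause number and a flag. Any other clause is taken to have two premises, repeating one if necessary. Its card contains:

- the clause number and the labels of the two premises;
- the set $I$ of at most four entries of $u$ in which some premise differs from the conclusion;
- the entries of both premises on $I$;
- the parity of the sum of the entries of $u$ outside $I$.

Shift the digits cyclically so that the new atom and its card are the zero vectors $x_0$ and $y_0$. There are $N^{13}$ times a small number of cards. After rounding up to whole digits, labels, cards and the dimensions $p,q,z$ contribute $N^3$, $N^{14}$ and $N^3$, up to small factors. This gives the bound on $N^n$.

Define a relay system on the pairs in the box $D=[-d,d]^{a+b}$.

- $F$ is the set of cards flagged as facts.
- $(x,y)\in C$ if $y$ is a card and its parity, if it has one, is correct for $x$.
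- $(x,y)\in H_0$ if $y$ is the card of a clause with conclusion $x$.
- For $i=1,2$, $(x,y)\in H_i$ if $(x,y)\in C$ and $x$ has the label and the entries on $I$ that $y$ lists for premise $i$.

Let $(x,y)\in H_0$ with $y\notin F$. A manipulation of $u$ outside $I$ breaks the parity, while the rest of $x$ can be changed freely within the box. The only $x_i$ with $x\sim_y x_i$ and $(x_i,y)\in H_i$ is therefore premise $i$. By induction, a pair in $H_0$ is good exactly when all premises of its clause are derivable, and it is then good within $D$. By Lemma 1, Player II can force a visit to $A$ inside $B_d$ exactly when the designated atom is derivable.

It remains to build the network. Translate the grid points of $B_d$ into a cube $\{0,\dots,2^g-1\}^n$, with $g=\lceil\log_2N\rceil$. A small Boolean circuit decides membership in $A'$, the set of grid points of $A\cap B_d$.

Put $\mu=(2^g-1)/2$. If $t$ is within $\frac13$ of an integer in $\{0,\dots,2^g-1\}$, then clipping $3(t-\mu)+\frac12$ to $[0,1]$ gives the leading bit of that integer. Subtracting its contribution and repeating gives all the bits. Simulating the circuit now yields a network $\chi$ that equals $1$ within distance $\frac13$ of $A'$, and $-1$ within distance $\frac13$ of the other integer points of the cube.

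The $L_\infty$ distance $\eta$ to the integer points of the cube is also a small network. In each dimension, the fold $t\mapsto\mu-|t-\mu|$ reduces $g$ by one and preserves this distance. Hence
$$
f=\max\big(-\tfrac16,\ \min(\tfrac16-\eta,\ \chi)\big)=\max\big(-\tfrac16,\ \tfrac16-\mathrm{dist}_\infty(\cdot,A')\big)
$$
is a small $1$-Lipschitz network, positive on exactly the required grid points. Finally, scale inputs and output by $1/(N+1)$ and move $\alpha$ to the centre of $[0,1]^n$. ∎

### 6.3 Optimality of Exhaustive Search

Combining Lemmas 5 and 6 with diagonalisation determines the complexity of the game.

**Theorem 4.** *Deciding whether $\mathrm{val}_\tau(d)\le d$ is EXPTIME-complete and can be done in time $N^n\ell^{O(1)}$. Even for three features and $1$-Lipschitz ReLU networks, no deterministic algorithm decides it*

(i) *in time $N^{(1-\varepsilon)n}\ell^{O(1)}$, for any fixed odd $N\ge9$ and $\varepsilon>0$; or*

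(ii) *in time $N^{n-21}\ell^{O(1)}$, for any fixed $n\ge21$.*

**Proof:** For the upper bound, evaluate $f$ on the grid and compute $W_\tau(\{f>0\},B_d)$ by backward propagation. For EXPTIME-hardness, apply Lemmas 5 and 6 with $N=9$ and $m$ polynomial in the length of the input, which is written into $\Pi$.

Suppose that an algorithm $\mathcal A$ contradicts (i) or (ii). Define a program $\Delta$ whose input is a program $\Gamma$ and an integer $h$. In case (i) it takes $m=h$. In case (ii) it takes $m=n-20$ and $N=2h+1$. It forms the program $\Pi$ that writes $(\Gamma,h)$ into memory and then runs $\Gamma$. It builds the instance of Lemma 6, runs $\mathcal A$ on it, and accepts exactly when $\mathcal A$ answers no.

Take $\Gamma=\Delta$ and let $h\to\infty$. Small quantities are now polylogarithmic in $S$. In case (i), the instance has dimension $m+O(\log m)$, so $\mathcal A$ takes time $S^{1-\varepsilon}(\log S)^{O(1)}$. In case (ii), it has dimension at most $m+20$ for large $h$, and $\Delta$ pads the labels with zeros to obtain exactly $n$. Then $\mathcal A$ takes time $(S/N)(\log S)^{O(1)}$.

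In either case, for large $h$, the program $\Pi$ halts within $S/(cw)$ steps and uses words of at most $w$ bits. By Lemmas 5 and 6, $\mathcal A$ answers yes exactly when $\Delta$ accepts $(\Delta,h)$. This contradicts the definition of $\Delta$. ∎

## 7. Related Work

### 7.1 Verification and Its Complexity

Games for robustness analysis were introduced in [6] and developed in [1]. The cooperative game was extended to videos in [7]. Reachability for ReLU networks is NP-complete [3, 4]. Wurm [5] shows that properties with a fixed number of quantifier alternations over inputs lie in the polynomial hierarchy. The feature robustness game has an unbounded number of alternations, and Theorems 1 and 4 show how much this changes the problem.

### 7.2 Undecidability for Networks

Iterated networks and piecewise linear maps can simulate universal machines [9, 10], and Lemma 2 is a standard construction of this kind. Bournez, Cohen and Wurm [11] prove undecidability of reachability for iterated ReLU networks of width four. In these works the network is the transition map. Here the transitions are unit steps along the axes, and Lemma 1 obtains the computation from the adversarial set alone. The contrast between Theorems 1 and 2 resembles that between exact and perturbed reachability in hybrid systems [12].

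### 7.3 Bootstrap Percolation and Directional Convexity

When every feature is a single dimension, Definition 2 is modified bootstrap percolation [13], with the adversarial examples as initially infected sites. The proof of Theorem 3 is a continuous version of the rectangles process of that field [14]. The pinwheel shape of the track is inspired by the cyclic configurations familiar from bi-convexity [15].

### 7.4 Unconditional Lower Bounds

Provably exponential games go back to Stockmeyer and Chandra [16]. The tree representation of memory and the routing of requests one at a time in Lemma 5 are ideas of Heath, Kolesnikov and Ostrovsky [17] and Heath [18]. The collision argument is the classical one for packing on a butterfly network [19], and the diagonalisation follows the time hierarchy theorem [20]. Our additions are the locality of the clauses and their embedding into three features, which preserve the exponent.

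## 8. Conclusion

We have determined what game-based verification of feature robustness can guarantee. For the $L_\infty$ distance, the limiting radius of a ReLU network is computable with two features. With three it is uncomputable for every $L_k$ distance, already for one fixed network. Lipschitz continuity nevertheless gives sound bounds, which converge for all but countably many thresholds. At a fixed magnitude, no deterministic solver improves substantially on exploring the grid.

These are worst-case results, and they leave open which properties of trained networks make the game easy. It also remains open whether Theorem 3 holds for other distances, and whether Theorem 4 extends to randomised algorithms.
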